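\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}

\begin{document}
\title{\bf Boundary Identification of the Heat Equation with a Bounded Space and Time Dependent Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation $u_t=u_{xx}+a(x,t)u$ in a rod controlled at one end. Backstepping feedback for this equation requires the coefficient $a$ throughout the rod. We show that the map from temperature to heat flux at the controlled end, known for all inputs on a time interval, determines every bounded measurable $a$ on that interval. No regularity in time is assumed, and the other end may carry a Dirichlet or a Neumann condition. The proof is constructive. It obtains the primitive of $a$ in $x$ as a limit from linear-quadratic tracking problems posed on the data, and it gives logarithmic stability in a weak interior norm. The uniqueness theorem extends to smooth bounded connected domains of any dimension, with inputs and outputs on one arbitrarily small open part of the boundary. It also extends to coefficients $a(x,t,u)$ for which $a(x,t,u)u$ has a bounded continuous derivative in $u$. The main tool is a family of solutions built from high Hermite modes, whose products are confined to an ellipsoid in space and time.
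\end{abstract}

\section{Introduction}

The equation
\begin{equation}\label{eq}
u_t(x,t)=u_{xx}(x,t)+a(x,t)u(x,t)\qquad\text{in }(0,1)\times(0,T)
\end{equation}
describes a rod in which heat is produced at a rate that varies with position and time. It is unstable when $a$ is large, and backstepping is a way to stabilize it from the end $x=1$. Liu \cite{Liu} treated $a=a(x)$, and Smyshlyaev and Krstic \cite{SK} treated $a=a(t)$. Jia \cite{Jia} gave a feedback law on a bounded time interval for $a=a(x,t)$ analytic in $t$. Its gain comes from Colton's kernel \cite{Col}, the solution of
\begin{equation}\label{kernel}
\begin{gathered}
k_{xx}-k_{yy}-k_t=(a(y,t)+\lambda)k,\\
k(x,0,t)=0,\qquad k(x,x,t)=\frac12\int_0^x(a(x',t)+\lambda)\,dx' .
\end{gathered}
\end{equation}
To compute this gain one must know $a$ at every point inside the rod. We ask whether $a$ can be found from the controlled end alone. We include the two classes raised in the closing remarks of \cite{Jia}: coefficients that are not analytic in $t$, and coefficients that depend on $u$.

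For $a=a(x)$ the answer is classical. The kernel \eqref{kernel} is then a Gelfand--Levitan transformation kernel, and the Borg--Marchenko theorem says that the transfer function from $u(1,t)$ to $u_x(1,t)$ determines $a$; see \cite[Chap.~10]{Ramm} and \cite{Sim}. When $a$ depends on time there is no transfer function, and the kernel can fail to exist even for smooth $a$ \cite{Kan}.

Time dependent coefficients have been identified in two or more space dimensions by Isakov \cite{Is1,Is2}, Choulli and Kian \cite{CK}, and Caro and Kian \cite{CaK}; see \cite{Fei} for time dependent conductivities. These results use data on all or a large part of the boundary. Their exponential solutions integrate the coefficient along whole lines, so on a rod they would give only $\int_0^1a(x,t)\,dx$. The inverse scattering theory of the one dimensional heat operator \cite{ABF} uses solutions on the whole $(x,t)$ plane. For data on an arbitrarily small part of the boundary, time independent coefficients can be treated by spectral methods \cite{KKL}. For time dependent ones, the closest result we know is that of Feizmohammadi, Kian and Uhlmann \cite{FKU}. They proved injectivity for the linearized problem and determined certain semilinear terms.

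We prove uniqueness for the problem itself, for all bounded measurable $a$. On the rod the data are taken at one end. In a smooth bounded connected domain of higher dimension they are taken on any one nonempty open part of the boundary. To our knowledge both statements are new. On the rod we also reconstruct $\int_x^1a(x',t)\,dx'$, which is the increment of the diagonal data in \eqref{kernel} up to known terms. The reconstruction works whether or not the kernel exists.

The plan of combining special solutions with a limiting Carleman weight comes from \cite{SU,KSU}. The reduction of the heat operator to the Hermite operator by Gaussian weights is known from unique continuation \cite{Esc,KT}, as are weights obtained by the Appell transformation \cite{EKPV}. Our new step is to use a high Hermite mode whose oscillatory region is an ellipsoid that ends \emph{inside} the body. Outside this ellipsoid an ordinary energy estimate applies, so the inaccessible boundary plays no role. The product of a forward and a backward solution then integrates $a$ along a segment whose endpoints we can choose.

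Section \ref{dir} treats the rod with Dirichlet conditions and contains the main estimates. Section \ref{neu} treats Neumann conditions, Section \ref{high} higher dimensions, and Section \ref{non} nonlinear coefficients. Section \ref{rem} discusses the limits of the results.

Coefficients and solutions are real valued. We write $B(x_0,r)$ for an open ball, $H^s$ for the Sobolev spaces, and $H^{2,1}$ for the functions with $u,\nabla u,\nabla^2u,u_t\in L^2$. We use the standard existence, regularity and trace theory for linear parabolic problems with a bounded zero order coefficient \cite[Chap.~4]{LM}, \cite[Chap.~IV]{LSU}. Coefficients are extended by zero outside their domain of definition.

\section{Dirichlet Boundary Conditions}\label{dir}

Consider the controlled system
\begin{equation}\label{plant}
\left\{\begin{array}{ll}
u_t=u_{xx}+a(x,t)u&\text{in }(0,1)\times(0,T),\\
u(0,t)=0,\quad u(1,t)=g(t)&\text{in }(0,T),\\
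u(x,0)=0&\text{in }(0,1).
\end{array}\right.
\end{equation}
Let $\G=\{g\in H^{3/4}(0,T):g(0)=0\}$. Smooth inputs that vanish near $t=0$ are dense in $\G$. For $a\in L^\infty$ and $g\in\G$, problem \eqref{plant} has a unique solution in $H^{2,1}$. The input-output map
\[
\Lambda_ag=u_x(1,\cdot)
\]
is bounded from $\G$ to $H^{1/4}(0,T)\subset L^2(0,T)$.

To recover $a$ we attach a virtual rod $(1,6)$, on which $a=0$, and heat it by a source $F$. Let $S_aF$ be the solution of $u_t=u_{xx}+au+F$ on $(0,6)$ with zero initial and Dirichlet data. If $F$ vanishes for $x<1$, the restriction of $S_aF$ to $(1,6)$ solves
\begin{equation}\label{virtual}
u_t=u_{xx}+F,\qquad u_x(1,\cdot)=\Lambda_a\big(u(1,\cdot)\big),\qquad u(6,t)=u(x,0)=0 .
\end{equation}
It is the only $H^{2,1}$ solution of \eqref{virtual}, because any such solution joins with the corresponding solution of \eqref{plant} to give a solution on $(0,6)$. So this restriction can be computed from $\Lambda_a$.

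We now choose the sources. The construction is needed again in Section \ref{high}, so we describe it in $\R^n$. Let $D\subset\R^n$ be a bounded domain with smooth boundary, or an interval if $n=1$. On each component of $\partial D$ impose the homogeneous Dirichlet or Neumann condition. Let $|a|\le M$, and let $S_aF$ be the solution of
\[
u_t-\Delta u-au=F\quad\text{in }D\times(0,T),\qquad u(\cdot,0)=0,
\]
with these boundary conditions. Fix $0<r<R$, $\delta>0$, a unit vector $\theta$, and a point $x_0$ with $B(x_0,R+\delta)\subset D$. Put $\omega=B(x_0,r)$. For an integer $N\ge1$ and a time $t_0\in[h,T-h]$, set
\[
E=2N+n,\quad h=\frac{R^2}{2E},\quad y=x-x_0,\quad s=\frac{t-t_0}{h},\quad \sigma=\sqrt{2h(1-s^2)} .
\]
Let $\psi_N$ be the $N$th normalized Hermite function, and let
\[
\psi(z)=\pi^{-(n-1)/4}\,\psi_N(z\cdot\theta)\,e^{-|z^\perp|^2/2},\qquad z^\perp=z-(z\cdot\theta)\theta .
\]
Then $\int\psi^2=1$ and $(-\Delta+|z|^2)\psi=E\psi$. For $|s|<1$ define
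\begin{equation}\label{Phi}
\Phi=\frac1{4h}\Big(R^2\operatorname{artanh}s-\frac{s|y|^2}{1-s^2}\Big),\qquad
\phi=\sigma^{-n/2}\psi(y/\sigma).
\end{equation}

Put $p=|y|^2-R^2(1-s^2)$, so that $\{p\le0\}$ is an ellipsoid. Its two tips lie over $\omega$. Removing them leaves the compact set
\[
K=\{(y,s):p\le0,\ |y|\ge r\}.
\]
Define $s_0\in(0,1)$ by $R^2(1-s_0^2)=r^2/2$, and let $I=\{t:|s|<s_0\}$. Fix a function $\chi(y,s)$ in $C_c^\infty(B(0,R+\delta)\times(-s_0,s_0))$, even in $s$, with $0\le\chi\le1$ and $\chi=1$ near $K$. Set
\begin{align*}
u_*&=\chi e^{-\Phi}\phi,& F_*&=1_\omega(\partial_t-\Delta)u_*,\\
v_*&=\chi e^{\Phi}\phi,& G_*&=1_\omega(-\partial_t-\Delta)v_* .
\end{align*}
Write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the norms of $L^2(D\times I)$ and $L^2(\omega\times I)$. For $F\in L^2(\omega\times I)$, extended by zero, define a tracking cost and a measurement by
\begin{align}
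\J_a(F)&=\|e^\Phi(S_aF-u_*)\|_\omega^2+h^2\|e^\Phi(F-F_*)\|_\omega^2,\label{J}\\
\M_a(F)&=\iint_{\omega\times I}(G_*\,S_aF-v_*F)\,dx\,dt .\label{M}
\end{align}
Both involve $S_aF$ only on $\omega\times I$. The cost is continuous, coercive and strictly convex, so it has a unique minimizer $F_a$. Finally, let $\mu_N$ be the even probability measure on $\R^{n+1}$ defined by
\[
(q*\mu_N)(x_0,t_0)=\frac1{2h}\iint_{\R^n\times\{|s|<1\}}q\,\phi^2\,dx\,dt .
\]

For the rod, let $0<\delta<\min(1,T/2)$ and $Q_\delta=[\delta,1]\times[\delta,T-\delta]$. Given $(x,t)\in Q_\delta$, take $D=(0,6)$, $r=1$, $R=2$, $x_0=x+2$ and $t_0=t$. Then $\omega$ lies in the virtual rod, so for large $N$ the number
\begin{equation}\label{mN}
m_N(x,t)=(2N+1)\,\M_a(F_a)
\end{equation}
is defined and can be computed from $\Lambda_a$.

\begin{theorem}\label{main}
Let $a,a_1,a_2$ be measurable functions on $(0,1)\times(0,T)$, bounded in absolute value by $M$.
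\begin{enumerate}
\item If $\Lambda_{a_1}=\Lambda_{a_2}$, then $a_1=a_2$ almost everywhere.
\item For $N\ge N_0$ and $(x,t)\in Q_\delta$,
\begin{equation}\label{recon}
|m_N(x,t)-4(a*\mu_N)(x+2,t)|\le C/N .
\end{equation}
As $N\to\infty$, the averages $4(a*\mu_N)(x+2,t)$ tend to $\int_x^1a(x',t)\,dx'$ in $L^2(Q_\delta)$. If $a$ is continuous, they do so at every point of $Q_\delta$.
\item Let $\varepsilon=\|\Lambda_{a_1}-\Lambda_{a_2}\|_{\G\to L^2(0,T)}>0$. Every smooth $\varphi$ supported in the interior of $Q_\delta$ satisfies
\begin{equation}\label{stab}
\Big|\iint(a_1-a_2)\varphi\,dx\,dt\Big|\le\frac{C\|\varphi\|_{H^4}}{\log(2+1/\varepsilon)} .
\end{equation}
\end{enumerate}
Here $C$ and $N_0$ depend only on $M$, $T$, $\delta$ and the cutoff $\chi$.
\end{theorem}

The idea is that $e^{-\Phi}\phi$ solves the heat equation and $e^\Phi\phi$ solves its adjoint. Their product $\phi^2$ lives in the ellipsoid, whose duration $2h$ is too short for $a$ to change the solutions much. A Carleman estimate shows that tracking $u_*$ on $\omega$ is possible, and that it forces the solution to follow $u_*$ everywhere. The measurement is then close to $\iint a\phi^2$. We carry this out in four lemmas. Their constants may depend on $n,D,T,M,r,R,\delta$ and the cutoffs, but not on $N,x_0,t_0,\theta$ or $a$.

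We first record some identities. Differentiating \eqref{Phi} gives
\begin{equation}\label{eik}
2\nabla\Phi=\frac{\sigma_t}{\sigma}\,y,\qquad
\Phi_t+|\nabla\Phi|^2=-\frac{p}{\sigma^4}=\frac E{\sigma^2}-\frac{|y|^2}{\sigma^4}.
\end{equation}
The conjugated heat operator is
\[
L=e^\Phi(\partial_t-\Delta)e^{-\Phi}
=\partial_t+2\nabla\Phi\cdot\nabla+\Delta\Phi-\Delta-(\Phi_t+|\nabla\Phi|^2).
\]
With $H=-\Delta_z+|z|^2-E$, it follows from \eqref{eik} that
\begin{equation}\label{conj}
L\big[\sigma^{-n/2}W(y/\sigma,t)\big]=\sigma^{-n/2}\big(W_t+\sigma^{-2}HW\big)(y/\sigma,t).
\end{equation}
In particular $L\phi=0$. We also have
\begin{equation}\label{comm}
L(\chi w)=\chi Lw+(\chi_t+2\nabla\Phi\cdot\nabla\chi-\Delta\chi)w-2\nabla\chi\cdot\nabla w,
\end{equation}
where the factor in parentheses is bounded by $C/h$. On $I$ the quantity $\sigma^2$ is comparable to $h$. The reflection $s\mapsto-s$ changes $\Phi$ to $-\Phi$ and preserves $\phi$ and $\chi$.

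Fix a second smooth cutoff $\eta(y,s)$ with $0\le\eta\le1$, such that $\eta=0$ near $K$ and $1-\eta$ has compact support in the interior of $\{\chi=1\}$. By compactness there is $c>0$ such that
\begin{equation}\label{pc}
p\ge c\qquad\text{wherever }\eta\ne0,\ |y|\ge r,\ |s|\le1 .
\end{equation}

\begin{lemma}\label{carl}
Let $N$ be large, and let $u,v\in H^{2,1}(D\times I)$ satisfy the boundary conditions. Suppose that $u$ vanishes at the initial time of $I$ and $v$ vanishes at the final time. Then
\begin{align}
\|e^\Phi u\|&\le C\big(h\|e^\Phi(u_t-\Delta u-au)\|+\|e^\Phi u\|_\omega\big),\label{c1}\\
\|e^{-\Phi}v\|&\le C\big(h\|e^{-\Phi}(v_t+\Delta v+av)\|+\|e^{-\Phi}v\|_\omega\big).\label{c2}
\end{align}
\end{lemma}

\begin{proof}
Put $w=e^\Phi u$ and $f=Lw$. We estimate $\chi w$ and $\eta w$ separately.

Write $\chi w=\sigma^{-n/2}W(y/\sigma,t)$. This substitution preserves the $L^2$ norm at each time, and $W\in H^{2,1}$ has compact support in $\R^n\times I$. Since $H$ is symmetric and independent of $t$, we have $\iint W_t\,HW=0$. Hence
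\[
\iint\sigma^2|W_t+\sigma^{-2}HW|^2=\iint\sigma^2|W_t|^2+\iint\sigma^{-2}|HW|^2 .
\]
The interval $I$ has length at most $2h$. The Poincar\'e inequality in $t$ and \eqref{conj} therefore give $\|\chi w\|\le Ch\|L(\chi w)\|$. As $\eta=1$ near the support of the derivatives of $\chi$, \eqref{comm} yields
\begin{equation}\label{inner}
\|\chi w\|\le C\big(h\|f\|+\|\eta w\|+h\|\nabla(\eta w)\|\big).
\end{equation}

Next multiply $u_t-\Delta u=e^{-\Phi}f$ by $\eta^2e^{2\Phi}u$ and integrate over $D$. There is no boundary term, because $u\,\partial_\nu u=0$ on $\partial D$. By \eqref{eik},
\begin{multline*}
\frac12\frac d{dt}\int_D\eta^2w^2+\int_D|\nabla(\eta w)|^2+\int_D\frac p{\sigma^4}\,\eta^2w^2\\
=\int_D\big(\eta\eta_t+2\eta\nabla\eta\cdot\nabla\Phi+|\nabla\eta|^2\big)w^2+\int_D\eta^2wf .
\end{multline*}
The factor in parentheses is bounded by $C/h$. Outside $\omega$ we have \eqref{pc}, and on $\omega$ we have $p\ge-R^2$. Integrate over $I$, use the initial condition, and multiply by $h^2$. This gives
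\begin{equation}\label{outer}
\|\eta w\|^2+h^2\|\nabla(\eta w)\|^2\le C\big(\|w\|_\omega^2+h\|w\|^2+h^2\|f\|^2\big).
\end{equation}

Since $\chi+\eta\ge1$, estimates \eqref{inner} and \eqref{outer} imply
\[
\|w\|^2\le C\big(\|w\|_\omega^2+h\|w\|^2+h^2\|f\|^2\big).
\]
Moreover $\|f\|\le\|e^\Phi(u_t-\Delta u-au)\|+M\|w\|$. For small $h$ the terms containing $\|w\|^2$ on the right are absorbed, which proves \eqref{c1}. Reflection in $s$ gives \eqref{c2}.
\end{proof}

The next lemma locates the mass of $\phi^2$. Let $\mu$ be the uniform probability measure on the segment $\{(l\theta,0):|l|\le R\}\subset\R^{n+1}$.

\begin{lemma}\label{herm}
The following hold.
\begin{enumerate}
\item We have $\|\phi\|+h\|\nabla\phi\|\le Ch^{1/2}$. Moreover,
\begin{equation}\label{tail}
\int_{\{p\ge c\}}\phi^2\,dx\le Ch^2\quad(|s|<1),\qquad
\int_{\{p\ge c\}}|\nabla\phi|^2\,dx\le C\quad(|s|<s_0).
\end{equation}
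\item If $q\in L^\infty(D\times(0,T))$ vanishes on $\omega\times(0,T)$, then
\begin{equation}\label{avg}
\Big|\iint q\chi^2\phi^2-2h\,(q*\mu_N)(x_0,t_0)\Big|\le C\|q\|_{L^\infty}h^3 .
\end{equation}
\item The Fourier transforms of the measures satisfy
\begin{equation}\label{four}
|\widehat{\mu_N}(\xi,\tau)-\widehat\mu(\xi,\tau)|\le Ch(1+|\xi|+|\tau|)^3 .
\end{equation}
Consequently $\mu_N\to\mu$ weakly, and $q*\mu_N\to q*\mu$ in $L^2(\R^{n+1})$ for every $q\in L^2(\R^{n+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound follows from $\int\psi^2=1$ and $\int|\nabla\psi|^2\le E$. Where $p\ge c$, the variable $z=y/\sigma$ satisfies $|z|^2\ge(1+c')E$, with $c'=c/R^2$. Choose a smooth function $\beta(z)$ that equals $1$ on this set, vanishes for $|z|^2\le(1+c'/2)E$, and has $|\nabla\beta|^2\le C/E$. Multiplying $H\psi=0$ by $\beta^2\psi$ gives
\[
\int|\nabla(\beta\psi)|^2+\int(|z|^2-E)\beta^2\psi^2=\int|\nabla\beta|^2\psi^2\le\frac CE .
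\]
Thus $\int\beta^2\psi^2\le C/E^2$ and $\int|\nabla(\beta\psi)|^2\le C/E$. Returning to the variable $x$ proves \eqref{tail}.

By \eqref{pc}, the function $q(1-\chi^2)$ vanishes at the points with $|s|<1$ and $p<c$. So \eqref{avg} follows from \eqref{tail}.

For the last part, the definition of $\mu_N$ gives
\begin{equation}\label{muhat}
\widehat{\mu_N}(\xi,\tau)=\frac12\int_{-1}^1e^{-ih\tau s}\,\ell(\sigma\,\xi\cdot\theta)\,e^{-\sigma^2|\xi^\perp|^2/4}\,ds .
\end{equation}
Here, by the classical formula \cite[\S1.9]{Fol},
\[
\ell(\zeta)=\int_\R e^{-i\zeta z}\psi_N(z)^2\,dz=e^{-\zeta^2/4}L_N(\zeta^2/2),
\]
with $L_N$ the Laguerre polynomial. Put $\nu=2N+1$. Laguerre's equation becomes
\[
\ell''+\ell'/\zeta+\nu\ell=\zeta^2\ell/4,\qquad \ell(0)=1,\quad\ell'(0)=0 .
\]
The Bessel function $J_0(\sqrt\nu\,\zeta)$ solves the same problem with right side zero. Let $d$ be the difference of the two. Since $|\ell|\le1$, for $\zeta>0$ we have $(d'^2+\nu d^2)'\le\zeta^2|d'|/2$. Integration gives
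\[
|\ell(\zeta)-J_0(\sqrt\nu\,\zeta)|\le\frac{|\zeta|^3}{12\sqrt\nu}.
\]
Now $\sigma^2\le2h$, $\sigma\sqrt\nu=R\sqrt{1-s^2}\,(1+O(h))$ and $|J_0'|\le1$. So, up to the error allowed in \eqref{four}, the right side of \eqref{muhat} equals
\[
\frac12\int_{-1}^1J_0\big(R\sqrt{1-s^2}\;\xi\cdot\theta\big)\,ds=\frac{\sin(R\,\xi\cdot\theta)}{R\,\xi\cdot\theta}=\widehat\mu(\xi,\tau).
\]
The first equality holds because both sides are the mean of $\exp(iR(\xi\cdot\theta)X_1)$ over the unit sphere $X\in S^2$, computed by slicing in $X_3$ and in $X_1$ respectively. This proves \eqref{four}. The two consequences follow from L\'evy's continuity theorem and from Plancherel's theorem with dominated convergence.
\end{proof}

\begin{lemma}\label{track}
For large $N$ we have $\J_a(F_a)\le Ch^3$. Moreover, every $F\in L^2(\omega\times I)$ satisfies
\begin{equation}\label{meas}
\Big|\M_a(F)-\iint a\chi^2\phi^2\Big|\le C\big(h^2+h^{1/2}\J_a(F)^{1/2}\big).
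\end{equation}
\end{lemma}

\begin{proof}
Let $F'=(\partial_t-\Delta)u_*-F_*$ and $G'=(-\partial_t-\Delta)v_*-G_*$. By $L\phi=0$, \eqref{comm}, \eqref{pc} and reflection in $s$, both functions vanish where $p<c$. By \eqref{comm} and \eqref{tail},
\begin{equation}\label{err}
\|e^\Phi F'\|+\|e^{-\Phi}G'\|\le Ch^{1/2}.
\end{equation}
Put $f=au_*-F'$, so that $\|e^\Phi f\|\le Ch^{1/2}$. Since $u_*\in C_c^\infty(D\times I)$, we have $u_*=S_a(F_*-f)$. Therefore
\begin{equation}\label{diff}
S_aF-u_*=S_a(F-F_*+f).
\end{equation}

We find a source of small cost by duality. Regard $S_a$ as an operator on $L^2(D\times I)$. Then $v=S_a^*G$ solves $-v_t-\Delta v-av=G$ with zero final data. By \eqref{c2}, the linear functional
\[
\big(he^{-\Phi}G,\ e^{-\Phi}S_a^*G|_{\omega\times I}\big)\longmapsto\iint f\,S_a^*G
\]
has norm at most $Ch^{1/2}$ on a subspace of $L^2(D\times I)\times L^2(\omega\times I)$. The Riesz theorem gives $\rho_1,\rho_2$ with $\|\rho_1\|+\|\rho_2\|_\omega\le Ch^{1/2}$ such that
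\[
\iint f\,S_a^*G=h\iint\rho_1e^{-\Phi}G+\iint_{\omega\times I}\rho_2e^{-\Phi}S_a^*G
\]
for all $G$. This says that $S_a(f-e^{-\Phi}\rho_2)=he^{-\Phi}\rho_1$. By \eqref{diff}, the source $F_*-e^{-\Phi}\rho_2$ has cost $h^2\|\rho_1\|_\omega^2+h^2\|\rho_2\|_\omega^2\le Ch^3$. The first assertion follows.

Now let $F$ be arbitrary and $u=S_aF$. Estimate \eqref{c1} applied to \eqref{diff} gives
\begin{equation}\label{close}
\|e^\Phi(u-u_*)\|\le C\big(\J_a(F)^{1/2}+h^{3/2}\big).
\end{equation}
Testing the equation of $u$ with $v_*$ gives $\iint(F+au)v_*=\iint u(G_*+G')$. Hence
\[
\M_a(F)=\iint a\chi^2\phi^2+\iint(u-u_*)(av_*-G')-\iint u_*G' .
\]
By \eqref{err} and \eqref{close}, the middle term is bounded by the right side of \eqref{meas}. The last term is an integral over $\{p\ge c\}$. By \eqref{tail} and \eqref{err}, it is at most $Ch^{3/2}h^{1/2}$ in absolute value.
\end{proof}

It remains to compare the virtual rods attached to two plants.

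\begin{lemma}\label{glue}
Let $D=(0,6)$, and let $F\in L^2(D\times(0,T))$ vanish for $x<1$. Then
\[
\|S_{a_1}F-S_{a_2}F\|_{L^2((1,6)\times(0,T))}\le C\|\Lambda_{a_1}-\Lambda_{a_2}\|_{\G\to L^2}\,\|F\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Let $g=(S_{a_1}F)(1,\cdot)$, so that $\|g\|_\G\le C\|F\|_{L^2}$. Let $\tilde u$ equal $S_{a_1}F$ on $(1,6)$, and let it equal the response of the second plant to $g$ on $(0,1)$. The function $d=\tilde u-S_{a_2}F$ solves $d_t=d_{xx}+a_2d$ on both intervals. It has zero initial data and satisfies the homogeneous boundary conditions of the second system at $0$ and $6$. It is continuous at $x=1$, where $d_x$ jumps by $j=(\Lambda_{a_1}-\Lambda_{a_2})g$. Thus
\[
\frac12\frac d{dt}\int_0^6d^2+\int_0^6d_x^2\le M\int_0^6d^2+|j(t)|\,|d(1,t)| .
\]
Since $d(6,t)=0$, we have $d(1,t)^2\le5\int_0^6d_x^2$. Young's and Gronwall's inequalities give $\|d\|_{L^2}\le C\|j\|_{L^2}$, which proves the lemma.
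\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the rod, $a$ vanishes on $\omega\times(0,T)$ and $2N+1=2/h$. Lemma \ref{track} and \eqref{avg} give
\[
|\M_a(F_a)-2h(a*\mu_N)(x+2,t)|\le Ch^2,
\]
which is \eqref{recon}. Also
\begin{equation}\label{prim}
4(a*\mu)(x+2,t)=\int_x^{x+4}a(x',t)\,dx'=\int_x^1a(x',t)\,dx' .
\end{equation}
Convergence in $L^2$ now follows from Lemma \ref{herm}. If $a$ is continuous, its zero extension is continuous at all but at most one point of the segment $[x,x+4]\times\{t\}$. Weak convergence of $\mu_N$ then gives convergence at $(x,t)$. This proves part 2.

If $\Lambda_{a_1}=\Lambda_{a_2}$, the two plants have the same numbers $m_N$. By part 2, $\int_x^1(a_1-a_2)\,dx'=0$ almost everywhere in each $Q_\delta$. This proves part 1.

For part 3, put $q=a_1-a_2$, fix a point of $Q_\delta$, and use the source $F=F_{a_1}$ in both plants. We have $|\Phi|\le C/h$ on $D\times I$. By \eqref{comm}, Lemma \ref{herm} and $\J_{a_1}(F)\le Ch^3$, it follows that $\|F\|_\omega+\|G_*\|_\omega\le e^{C/h}$. Lemma \ref{glue} then gives a constant $C_1>0$ such that
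\[
\J_{a_2}(F)^{1/2}\le Ch^{3/2}+e^{C_1/h}\varepsilon,\qquad
|\M_{a_1}(F)-\M_{a_2}(F)|\le e^{C_1/h}\varepsilon .
\]
Apply \eqref{meas} to both plants, subtract, and use \eqref{avg}. We obtain
\[
|(q*\mu_N)(x+2,t)|\le C\big(h+e^{2C_1/h}\varepsilon\big)\qquad\text{on }Q_\delta .
\]
By \eqref{prim} and integration by parts,
\[
\iint q\varphi=4\iint\varphi_x(x,t)\,(q*\mu)(x+2,t)\,dx\,dt .
\]
By \eqref{four}, replacing $\mu$ with $\mu_N$ changes the right side by at most $Ch\|\varphi\|_{H^4}$. Hence
\[
\Big|\iint q\varphi\Big|\le C\big(h+e^{2C_1/h}\varepsilon\big)\|\varphi\|_{H^4}.
\]
For small $\varepsilon$, take the largest $N$ with $e^{2C_1/h}\le\varepsilon^{-1/2}$. Then $h\le C/\log(1/\varepsilon)$, and \eqref{stab} follows. For $\varepsilon$ bounded away from zero, \eqref{stab} follows from $|q|\le2M$.
\end{proof}

\begin{remark}
Suppose that $a_1$ and $a_2$ also have Lipschitz constant at most $M$. Take for $\varphi$ a mollifier of width $\rho$, so that $\|\varphi\|_{H^4}\le C\rho^{-5}$. Optimizing in $\rho$ gives $|a_1-a_2|\le C(\log(2+1/\varepsilon))^{-1/6}$ on each compact subset of $(0,1)\times(0,T)$.
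\end{remark}

\begin{remark}
The number $m_N(x,t)$ uses only inputs and outputs in the window $(t-h,t+h)$, whose length is $4/(2N+1)$. So for continuous $a$, the whole profile $a(\cdot,t)$ is determined by the data in any neighborhood of the time $t$.
\end{remark}

\section{Neumann Boundary Conditions}\label{neu}

We now allow the left end to be insulated, and we allow the heat flux to be the input. For $j=1,2$, consider \eqref{plant} with coefficient $a_j$ and with one of the conditions
\begin{equation}\label{left}
u(0,t)=0\qquad\text{or}\qquad u_x(0,t)=0 .
\end{equation}
The choice may differ between the two plants. Let $\Lambda_j$ be the map from $u(1,\cdot)$ to $u_x(1,\cdot)$. If the flux $u_x(1,\cdot)\in H^{1/4}(0,T)$ is prescribed instead, there is again a unique solution in $H^{2,1}$. Let $Y_j:H^{1/4}(0,T)\to\G$ send this flux to $u(1,\cdot)$.

\begin{theorem}\label{neumann}
Let $a_1,a_2$ be measurable and bounded in absolute value by $M$. Then Theorem \ref{main} holds for these plants, with the same procedure \eqref{mN} for either condition \eqref{left}. Parts 1 and 3 also hold with $Y_j$ in place of $\Lambda_j$ and $\varepsilon=\|Y_1-Y_2\|_{H^{1/4}\to\G}$. If $\Lambda_1=\Lambda_2$ or $Y_1=Y_2$, the two plants also have the same condition at $x=0$.
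\end{theorem}

For the last assertion, and again in Section \ref{high}, we need the following known result \cite[Theorem 1.1]{SS}. By time reversal it also holds for the adjoint equation.

\begin{lemma}[Saut and Scheurer]\label{ucp}
Let $U\subset\R^n$ be open and connected, and let $a\in L^\infty(U\times(0,T))$. Suppose that $w\in H^{2,1}(U\times(0,T))$ solves $w_t=\Delta w+aw$ and vanishes on $B\times(0,T)$ for some ball $B\subset U$. Then $w=0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{neumann}]
Lemmas \ref{carl}--\ref{track} were proved for both boundary conditions. The proof of Lemma \ref{glue} uses only that $d\,d_x=0$ at $x=0$. Problem \eqref{virtual} and the definitions \eqref{J}--\eqref{mN} do not refer to the condition at $x=0$. So the proof of Theorem \ref{main} applies without change.

The maps $\Lambda_j:\G\to H^{1/4}$ and $Y_j$ are inverse to each other, and their norms are bounded in terms of $M$ and $T$. The statements about $Y_j$ follow from
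\[
\Lambda_1-\Lambda_2=\Lambda_1(Y_2-Y_1)\Lambda_2 .
\]

Finally, suppose that the data agree, so that $a_1=a_2$. Let $u_1,u_2$ be the responses to an input $g\ne0$. Their difference and its $x$ derivative vanish at $x=1$. Extending it by zero across $x=1$ and applying Lemma \ref{ucp} gives $u_1=u_2$. If the conditions \eqref{left} were different, this common solution would have $u=u_x=0$ at $x=0$. The same argument would give $u=0$, contradicting $g\ne0$.
\end{proof}

\section{Higher Dimensions}\label{high}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with smooth boundary. Let $\Gamma$ be a nonempty relatively open subset of $\partial\Omega$. For $g\in C_c^\infty(\Gamma\times(0,T])$, extended by zero to the rest of the boundary, consider
\begin{equation}\label{body}
\left\{\begin{array}{ll}
u_t=\Delta u+a(x,t)u&\text{in }\Omega\times(0,T),\\
u=g&\text{on }\partial\Omega\times(0,T),\\
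u(x,0)=0&\text{in }\Omega,
\end{array}\right.
\end{equation}
and put $\Lambda_a^\Gamma g=\partial_\nu u|_{\Gamma\times(0,T)}$.

\begin{theorem}\label{partial}
Let $a_1,a_2\in L^\infty(\Omega\times(0,T))$. If $\Lambda^\Gamma_{a_1}=\Lambda^\Gamma_{a_2}$, then $a_1=a_2$ almost everywhere in $\Omega\times(0,T)$.
\end{theorem}

The lemmas of Section \ref{dir} reach across one ball at a time. We use them to enlarge the region where the coefficients agree, and we move the sources into that region by unique continuation.

\begin{proof}
Near a point of $\Gamma$, write $\partial\Omega$ as a graph and push it outward by a small smooth bump. This gives a bounded connected smooth domain $D\supset\Omega$ such that $\partial\Omega\cap D$ has compact closure in $\Gamma$ and $D\setminus\overline\Omega$ contains a ball $B$. Impose the Dirichlet condition on $\partial D$, and put $q=a_1-a_2$. On $L^2(D\times(0,T))$ define
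\[
Z=S_{a_1}-S_{a_2}=S_{a_2}\,q\,S_{a_1}.
\]

We first show that $1_BZ1_B=0$. Let $F$ be supported in $B\times(0,T)$, and let $u_1=S_{a_1}F$. The trace $g$ of $u_1$ on $\partial\Omega\times(0,T)$ belongs to $H^{3/2,3/4}$ and vanishes at $t=0$. It is supported over a compact subset of $\Gamma$. By translation in time and mollification it is a limit in this space of inputs in $C_c^\infty(\Gamma\times(0,T])$, so the two outputs agree for $g$ as well. Let $u_2$ solve \eqref{body} with coefficient $a_2$ and input $g$. Then $u_1-u_2$ vanishes on $\partial\Omega$, and its normal derivative vanishes on $\Gamma$. Its extension $w$ by zero is therefore a weak solution of $w_t-\Delta w-a_2w=qu_1$ in $D$, with zero initial and boundary data. Hence $w=ZF$, and $ZF$ vanishes on $B\times(0,T)$.

Take the largest open subset of $D$ over which $q$ vanishes almost everywhere for $0<t<T$. Let $U$ be its component containing $B$. For every $F$, the function $ZF$ solves the homogeneous equation with coefficient $a_2$ in $U\times(0,T)$. Lemma \ref{ucp} gives $1_UZ1_B=0$, and hence $1_BZ^*1_U=0$. Likewise $Z^*G=S_{a_1}^*qS_{a_2}^*G$ solves a homogeneous adjoint equation in $U\times(0,T)$. So Lemma \ref{ucp} gives $1_UZ^*1_U=0$, that is,
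\begin{equation}\label{UU}
1_UZ1_U=0 .
\end{equation}

Suppose that $U\ne D$. Choose $x_*\in\partial U\cap D$ and $\delta>0$ with $B(x_*,5\delta)\subset D$. Then choose $x_1\in U\cap B(x_*,\delta)$ and $0<r<\delta$ with $B(x_1,2r)\subset U$. Fix $R\in(r,2\delta)$ and a unit vector $\theta$. For every $x_0\in B(x_1,r)$ we have $\omega\subset U$ and $B(x_0,R+\delta)\subset D$. By \eqref{UU}, $\J_{a_1}=\J_{a_2}$ and $\M_{a_1}=\M_{a_2}$. Lemma \ref{track} and \eqref{avg} give
\[
|(q*\mu_N)(x_0,t_0)|\le Ch,\qquad x_0\in B(x_1,r),\quad h\le t_0\le T-h .
\]
Let $N\to\infty$. By Lemma \ref{herm},
\begin{equation}\label{seg}
\int_{-R}^Rq(x_0+l\theta,t)\,dl=0\qquad\text{for almost every }(x_0,t)\in B(x_1,r)\times(0,T).
\end{equation}

Let $q_\rho$ be a mollification of $q$ in $(x,t)$ of width $\rho<r$. It satisfies \eqref{seg} for all $x_0\in B(x_1,r-\rho)$ and $t\in(\rho,T-\rho)$, and for all $R\in(r,2\delta)$ and all $\theta$. Differentiating with respect to $R$, and with respect to $x_0$ in the direction $\theta$, gives the two equations
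\[
q_\rho(x_1+R\theta,t)\pm q_\rho(x_1-R\theta,t)=0 .
\]
Thus $q_\rho(x,t)=0$ for $r<|x-x_1|<2\delta$ and $\rho<t<T-\rho$. Let $\rho\to0$ and recall that $B(x_1,2r)\subset U$. We find that $q=0$ almost everywhere on $B(x_1,2\delta)\times(0,T)$. Hence $x_*\in B(x_1,2\delta)\subset U$, which contradicts $x_*\in\partial U$. So $U=D$.
\end{proof}

\section{Nonlinear Coefficients}\label{non}

Let $\Omega$ and $\Gamma$ be as in Section \ref{high}, or let $\Omega=(0,1)$ and $\Gamma=\{1\}$. Replace the equation in \eqref{body} by
\begin{equation}\label{nl}
u_t=\Delta u+a(x,t,u)u .
\end{equation}
We assume that $a$ is continuous on $\overline\Omega\times[0,T]\times\R$, and that $f=a(x,t,u)u$ has a continuous derivative $f_u$ with $|f_u|\le M$. Each input $g\in C_c^\infty(\Gamma\times(0,T])$ then produces a unique solution $u[g]$. It is continuous, and $u_t$ and $\nabla^2u$ belong to $L^m$ for every $m<\infty$.

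\begin{theorem}
Let $a_1$ and $a_2$ satisfy these assumptions. Suppose that $\partial_\nu u_1[g]=\partial_\nu u_2[g]$ on $\Gamma\times(0,T)$ for all $g\in C_c^\infty(\Gamma\times(0,T])$. Then $a_1=a_2$ on $\overline\Omega\times[0,T]\times\R$.
\end{theorem}

\begin{proof}
We use Isakov's linearization argument \cite{Is2}. Let $g$ and $\tilde g$ be inputs. The quotient $(u_j[g+\kappa\tilde g]-u_j[g])/\kappa$ solves \eqref{body} with input $\tilde g$. Its coefficient is the mean of $\partial_uf_j$ between the two solutions, and so is bounded by $M$. The quotients are therefore uniformly bounded. As $\kappa\to0$, their coefficients converge uniformly to
\[
A_j^g(x,t)=\partial_uf_j\big(x,t,u_j[g](x,t)\big).
\]
The quotients then converge, uniformly and in $H^{2,1}$, to the solution of \eqref{body} with coefficient $A_j^g$ and input $\tilde g$. Hence $A_1^g$ and $A_2^g$ have the same input-output map. Theorem \ref{main} or Theorem \ref{partial} gives $A_1^g=A_2^g$ for every $g$.

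It follows that $\partial_\kappa u_1[\kappa g]$ and $\partial_\kappa u_2[\kappa g]$ solve the same linear problem for every real $\kappa$. Since $u_j[0]=0$, we get $u_1[\kappa g]=u_2[\kappa g]$. Subtracting the two equations shows that $f_1=f_2$ on the graph of this common solution.

Fix $(x,t)\in\Omega\times(0,T)$, and choose $g\ge0$ that is not identically zero before time $t$. Let $\underline u$ solve \eqref{body} with coefficient $-M$ and input $g$. By the maximum principle,
\[
\partial_\kappa u_1[\kappa g](x,t)\ge\underline u(x,t)>0\qquad\text{for all }\kappa\in\R .
\]
So $u_1[\kappa g](x,t)$ takes every real value, and $f_1(x,t,\cdot)=f_2(x,t,\cdot)$. The theorem follows by continuity.
\end{proof}

\section{Remarks}\label{rem}

The position of the sensor matters. For \eqref{plant}, the time independent coefficients $a(x)$ and $a(1-x)$ have the same transfer function from $u(1,t)$ to $u_x(0,t)$. So Theorem \ref{main} fails if the flux is measured only at the opposite end; compare \cite[Chap.~10]{Ramm}.

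Whenever \eqref{kernel} has a unique solution, Theorem \ref{main} shows that the backstepping gain is determined by the input-output map. Our results concern identification only. They do not supply a stabilizing feedback for coefficients that have no kernel. They also use the responses to all inputs, and so presuppose a process that can be repeated with the same coefficient. We do not know how much of $a(x,t)$ can be followed from a single closed loop trajectory.

We have proved stability only for the rod, and we do not claim that the rate in \eqref{stab} is optimal. In higher dimensions a rate would require a quantitative form of the continuation in Section \ref{high}. Another natural problem is to recover time dependent convection or diffusion coefficients from the same local data. Such terms cannot be absorbed as $au$ is in Lemma \ref{carl}, so the weight would have to be modified.

\end{document}
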